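# Learning from Maliciously Corrupted Markovian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malicious noise of rate $\eta$ prevents a learner with independent examples from reaching an error below $\eta/(1-\eta)$. We ask whether this barrier survives when the examples follow a Markov chain. Suppose the chain stays in each disagreement region with probability at least $\alpha$ per step, as any $\alpha$-lazy chain does. We show that (1) every class of finite VC dimension can be learned to arbitrary accuracy exactly when $\eta<\alpha/(1+\alpha)$, and (2) below this threshold the number of examples needed for error $\epsilon$ grows as $\epsilon^{-\kappa}$, where $\kappa>1$ solves
$$\alpha^{\kappa}\left((1-\eta)^{\kappa}\eta^{1-\kappa}+\eta^{\kappa}(1-\eta)^{1-\kappa}\right)=1.$$
As $\epsilon\to0$, the bounds match within a constant factor for each finite class and within a factor $\ln(1/\epsilon)$ in general. For arbitrary chains, the probability of the error region is replaced by its Perron eigenvalue.

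*Keywords:* PAC Learning, Malicious Noise, Markovian Process, VC dimension, Sample Complexity.

## 1. Introduction

In probably approximately correct (PAC) learning, an unknown target function $t$ labels randomly drawn instances, and the learner must find a hypothesis that rarely disagrees with $t$ on new ones. What can be achieved with faulty data depends on the kind of fault. Classification noise [1] flips labels at random, and a larger sample compensates for it. Malicious noise [21] hands each example, independently with probability $\eta$, to an adversary who may rewrite both the instance and the label. Kearns and Li [14] showed that no number of independent examples then guarantees an error below $\eta/(1-\eta)$. This limit can be approached [9]. Blanc [6] recently showed that randomised hypotheses approach half of it with a sample linear in the VC dimension, and half is the best possible.

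Gamarnik [12] extended the PAC model to instances that follow a Markov chain. Chinthalapati [10] added classification noise, and mentions malicious noise without treating it. Both keep every $n$th example in order to obtain an almost independent sample. Under malicious noise, such a sub-sample inherits the Kearns–Li barrier.

In this paper, we ask whether the discarded examples can remove the barrier. The adversary's opportunities arrive independently, whereas the mistakes of a wrong hypothesis along a Markov chain can arrive in bursts. Suppose that a visit to an error region continues for another step with probability at least $\alpha$. First, we show that the error cannot be brought below $\min\{\eta/(1-\eta),1/2\}$ if $\eta\ge\alpha/(1+\alpha)$. Secondly, we give a learner that attains any accuracy at every smaller noise rate. For the usual lazy chains, with $\alpha=1/2$, the best achievable error is thus $0$ for $\eta<1/3$ and at least $1/2$ at $\eta=1/3$. Finally, we construct an adversary which shows that the exponent in our sample size bound is optimal for every class of VC dimension at least two.

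Dependence is known to make some learning problems computationally easier [3, 4, 11]. The gain here is information-theoretic. Contamination has also been studied for change points [16], mixing sequences [17], linear dynamical systems [20] and batches of examples [19]. We are not aware of an earlier threshold or sample size exponent for malicious noise on a Markov chain.

## 2. Boolean-valued function learning in the presence of malicious noise

Let $H$ be a set of $\{0,1\}$-valued functions on an instance space $X$, with VC dimension $d\ge1$, and let $t\in H$ be the target. The growth function $\Pi_H(k)$ is the largest number of labellings that $H$ induces on $k$ points. It is at most $|H|$, and at most $(ek/d)^d$ for $k\ge d$.

The instances $x_0,x_1,\ldots$ form an irreducible aperiodic Markov chain on a finite set $V\subseteq X$, with transition matrix $P$, stationary distribution $\pi$ and arbitrary initial distribution. As in [10], let $\beta,\psi>0$ satisfy
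$$|P^i(x,x')-\pi(x')|\le\beta e^{-\psi i}\qquad\text{for all }x,x'\in V,\ i\ge0.\tag{1}$$
We write $h\triangle h'=\{x\in V:h(x)\ne h'(x)\}$ and $er_\pi(h)=\pi(h\triangle t)$.

Fix $0<\eta<1/2$ and put
$$r=\frac{\eta}{1-\eta}.$$
Let $c_1,c_2,\ldots$ be independent coins, independent of the chain, with $\Pr(c_i=1)=\eta$. The learner receives $z_1,\ldots,z_T$. If $c_i=0$, then $z_i=(x_i,t(x_i))$. If $c_i=1$, an adversary chooses $z_i\in X\times\{0,1\}$. The chain itself is unaffected.

The adversary always knows $P$ and $t$. Our upper bounds hold against a *strong* adversary (the term is from [7]), who sees the whole trajectory and all the coins in advance. Our lower bounds use an *online* adversary, who sees only $x_i$ and $z_1,\ldots,z_{i-1}$ when choosing $z_i$.

For independent instances we have the following result [14].

**Theorem 2.1 (Kearns and Li).** *If $d\ge2$, there are a distribution, two targets and an adversary such that every learner, given any number of independent examples, has error at least $r$ with probability at least $1/2$ for one of the targets.*

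We shall also use the relative deviation inequality, in the form given in [2].

**Lemma 2.1 (Vapnik and Chervonenkis).** *Let $\mathcal C$ be a family of events in a finite probability space, with growth function $\Pi_{\mathcal C}$. Let $\widehat{\Pr}(E)$ be the frequency of $E$ in $l$ independent trials. For $\xi>0$, the probability that some $E\in\mathcal C$ has $\Pr(E)-\widehat{\Pr}(E)>\xi\sqrt{\Pr(E)}$ is at most $4\Pi_{\mathcal C}(2l)e^{-\xi^2l/4}$.*

**Definition 2.1.** *Let $0<\alpha<1$. A set $A\subseteq V$ is $\alpha$-persistent if $P(x,A)\ge\alpha$ for all $x\in A$. The chain is $\alpha$-persistent for $H$ if $h\triangle h'$ is $\alpha$-persistent for all $h,h'\in H$. It is $\alpha$-lazy if $P(x,x)\ge\alpha$ for all $x$.*

An $\alpha$-lazy chain is $\alpha$-persistent for every class, but persistence does not require repeated states. For example, let the chain flip each coordinate of a binary vector independently with probability $p$, and let $H$ consist of functions of at most $k$ coordinates. Then we may take $\alpha=(1-p)^{2k}$ in any dimension.

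Our first result says that persistence $\alpha\le r$ is not enough.

**Theorem 2.2.** *Suppose $d\ge2$ and $\alpha\le r$, that is, $\eta\ge\alpha/(1+\alpha)$. There are an $\alpha$-lazy two-state chain, two targets and an online adversary such that, for every $T$, every learner has error at least $\min\{r,1/2\}$ with probability at least $1/2$ for one of the targets.*

**Proof:** We apply the method of induced distributions [14] one step at a time. Take a shattered pair $V=\{a_0,a_1\}$ and targets with $t_\sigma(a_0)=0$ and $t_\sigma(a_1)=\sigma$, for $\sigma\in\{0,1\}$. Put $r'=\min\{r,1-\alpha\}$, $P(a_1,a_1)=r$ and $P(a_0,a_1)=r'$. This chain is $\alpha$-lazy, and $\pi(a_1)=r'/(r'+1-r)$. If $r'=r$, this equals $r$. Otherwise $r'\ge1-r$, and it is at least $1/2$.

Suppose inductively that $z_1,\ldots,z_{i-1}$ has the same law under both targets. Let $p_\sigma$ be the conditional probability, given this history and target $t_\sigma$, that $x_i=a_1$. Then $p_\sigma\le r$. When $c_i=1$ and the target is $t_\sigma$, the adversary shows $(a_1,1-\sigma)$ with probability $p_{1-\sigma}/r$, and otherwise shows $(a_0,0)$.

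Since $\eta/r=1-\eta$, the example $(a_1,y)$ appears with probability $(1-\eta)p_y$ under either target. The two samples therefore have the same law, and any hypothesis is wrong at $a_1$ for one of the targets. ■

We now define the exponent that governs the remaining case. Put
$$u=\alpha/r,\qquad v=\alpha r,\qquad \varphi(s)=\eta u^s+(1-\eta)v^s.$$
The function $\varphi$ is convex and $\varphi(1)=\alpha<1$. If $\alpha>r$, then $u>1$ and $\varphi(s)\to\infty$. So there is a unique $\kappa>1$ with
$$\varphi(\kappa)=1,\tag{2}$$
and $D=\varphi'(\kappa)$ is positive. Equation (2) is the equation in the abstract. For $\alpha=1/2$ and $\eta=0.1,\ 0.2,\ 0.3$, it gives $\kappa\approx1.52,\ 2.31,\ 7.81$.

## 3. PAC learning in the presence of malicious noise below the threshold

Throughout this section $r<\alpha<1$ and $0<\epsilon,\delta\le1/2$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\eta$. Since the adversary may leave an example unchanged, the learner can use any upper bound on the noise rate that lies below the threshold.

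Give a binary string $e$, of length $|e|$, the *weight*
$$\omega(e)=\prod_{i=1}^{|e|}u^{e_i}v^{1-e_i}.$$
This is the likelihood ratio of Huber's least favourable pair [13], discounted by $\alpha$ at each step. We scan it over windows, as in Page's cumulative sum test [18].

The learner has a level $L>1$ and positive integers $b,l,n$ as parameters. Put
$$K=\left\lceil\frac{2\ln(uL)}{D}\right\rceil,\qquad q_0=\frac12(uL)^{1-\kappa},\qquad T=l(n+b+K).$$
A string $e$ of length $b+K$ is *heavy* if $\omega(e_i,\ldots,e_{i+k-1})\ge L$ for some $1\le i\le b$ and $1\le k\le K$.

The learner cuts the sample into $l$ equal pieces and drops the first $n$ examples of each. We call the remainder of a piece a *block*. A block *accuses* $h$ if the string marking the examples that disagree with $h$ is heavy. **The learner outputs any $h\in H$ with the fewest accusing blocks.**

For the analysis we use two events that the adversary cannot influence. A block is *spoiled* if its string of coins $c_i$ is heavy. It *exposes* $A\subseteq V$ if its string of indicators $1\{x_i\in A,\ c_i=0\}$ is heavy. Changing a $0$ to a $1$ increases the weight. Hence a block that accuses $t$ is spoiled, and a block that exposes $h\triangle t$ accuses $h$.

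Let $Q_p(e)$ be the probability of $e$ under independent bits of mean $p$. Let $\mathcal E$ be the set of strings of length at most $K$ that have weight at least $L$ and no proper prefix of weight at least $L$. No member of $\mathcal E$ is a prefix of another, and each has weight less than $uL$.

**Lemma 3.1.** *A block is spoiled with probability at most $bL^{-\kappa}$. Moreover,*
$$q:=\sum_{e\in\mathcal E}\alpha^{|e|-1}Q_{1-\eta}(e)\ge q_0.$$

**Proof:** By (2), $Q_*(e)=\omega(e)^\kappa Q_\eta(e)$ is the law of independent bits of mean $\eta u^\kappa$. Thus
$$\sum_{e\in\mathcal E}Q_\eta(e)\le L^{-\kappa}\sum_{e\in\mathcal E}Q_*(e)\le L^{-\kappa}.$$
A union bound over the $b$ starting positions proves the first claim.

Under $Q_*$, the logarithm of the weight is a random walk with drift $D$. Let $\tau$ be the first time the weight reaches $L$. Wald's identity gives $D\,E_*\min\{\tau,K\}\le\ln(uL)$, so $\tau>K$ has probability at most $1/2$. Therefore $\sum_{e\in\mathcal E}Q_*(e)\ge1/2$.

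Since $\alpha(1-\eta)=u\eta$ and $\alpha\eta=v(1-\eta)$, each $e\in\mathcal E$ satisfies
$$\alpha^{|e|}Q_{1-\eta}(e)=\omega(e)Q_\eta(e)=\omega(e)^{1-\kappa}Q_*(e)\ge(uL)^{1-\kappa}Q_*(e).$$
Summing over $\mathcal E$ proves the second claim. ■

Call a block *stationary* if its first state has law $\pi$. Writing $\Pr_\pi$ for probabilities under the stationary chain, define
$$\pi_\alpha(A)=\inf_{k\ge1}\ \alpha^{-(k-1)}\Pr\nolimits_\pi(x_1,\ldots,x_k\in A).$$

**Lemma 3.2.** *A stationary block exposes any set $A$ with probability at least $q_0\pi_\alpha(A)$. If $A$ is $\alpha$-persistent and $b\ge1/q_0$, it exposes $A$ with probability at least $(1-\alpha)\pi(A)/3$.*

**Proof:** Number the positions of the block from $1$. For $e\in\mathcal E$, consider the event that $x_i\in A$ and $1-c_i=e_i$ for all $i\le|e|$. These events are disjoint and each implies exposure. Their probabilities sum to at least $q\pi_\alpha(A)$, which proves the first claim. Now let $A$ be nonempty and $\alpha$-persistent.

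*Step 1:* We generate the chain with the help of further independent coins $g_2,g_3,\ldots$ of mean $\alpha$. Suppose $x_{i-1}=x\in A$, and let $R$ be $P(x,\cdot)$ conditioned on $A$. If $g_i=1$, draw $x_i$ from $R$. If $g_i=0$, draw it from $(P(x,\cdot)-\alpha R)/(1-\alpha)$, which is a distribution by persistence. Outside $A$, use $P$ directly.

For $i\le b$, let $O_i$ be the event that $x_i\in A$, excluding the case in which $i\ge2$, $x_{i-1}\in A$ and $g_i=1$. Then $\Pr(O_i)\ge(1-\alpha)\pi(A)$. Let $G_i$ be the event that, for some $e\in\mathcal E$,
$$(1-c_i,\ldots,1-c_{i+|e|-1})=e\quad\text{and}\quad g_{i+1}=\cdots=g_{i+|e|-1}=1.$$
It has probability $q$ and is independent of the history $\mathcal F_i$ generated by $x_1,\ldots,x_i$, $g_2,\ldots,g_i$ and $c_1,\ldots,c_{i-1}$.

The event $O_i\cap G_i$ implies exposure. If $Y$ counts the positions $i\le b$ at which it occurs, then $EY\ge bq(1-\alpha)\pi(A)$.

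*Step 2:* Let $i<j\le b$. If $O_i\cap G_i$ occurs with the string $e$, then none of $O_{i+1},\ldots,O_{i+|e|-1}$ occurs. So on $O_i\cap G_i\cap O_j$ the string ends before position $j$, and this event belongs to $\mathcal F_j$. It follows that
$$\Pr(O_i\cap G_i\cap O_j\cap G_j)\le q\Pr(O_i\cap G_i).$$
Hence $EY^2\le(1+2bq)EY$. By the Cauchy–Schwarz inequality and $bq\ge1$,
$$\Pr(Y\ge1)\ge\frac{EY}{1+2bq}\ge\frac{(1-\alpha)\pi(A)}{3}.\qquad■$$

**Lemma 3.3.** *Let $0<\theta\le1$. Suppose that $bL^{-\kappa}\le\theta/4$ and*
$$l\ge\frac{16}{\theta}\ln\frac{10\,\Pi_H(2l(b+K))}{\delta},\qquad n\ge\frac1\psi\ln\frac{2l|V|\beta}{\delta}.\tag{3}$$
*Let $\mathcal A$ be the family of sets $h\triangle t$, $h\in H$, that a stationary block exposes with probability at least $\theta$. Then, with probability at least $1-\delta$, the output $h$ has $h\triangle t\notin\mathcal A$.*

**Proof:** We use the usual comparison with independent blocks [12, 22]. By (1), given the states and coins of the earlier blocks, the first state of a block is within total variation distance $|V|\beta e^{-\psi n}$ of $\pi$. The states and coins of all blocks can therefore be coupled to those of $l$ independent stationary blocks, with failure probability at most $\delta/2$.

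Consider independent blocks. Whether a block exposes $h\triangle t$ depends on $h$ only through its values at $b+K$ states. Apply Lemma 2.1 with $\xi=\sqrt\theta/2$. Every $A\in\mathcal A$ is exposed at least $\theta l/2$ times, except with probability $4\Pi_H(2l(b+K))e^{-\theta l/16}$. By Lemma 3.1 and the Chernoff bound, fewer than $\theta l/2$ blocks are spoiled, except with probability $e^{-\theta l/12}$. By (3), these two probabilities sum to at most $\delta/2$.

Outside the exceptional events, every $h$ with $h\triangle t\in\mathcal A$ has more accusing blocks than $t$. ■

**Theorem 3.1.** *Suppose the chain is $\alpha$-persistent for $H$ and $\eta<\alpha/(1+\alpha)$. Take*
$$\theta=\frac{(1-\alpha)\epsilon}{3},\qquad L=\frac{12u^{\kappa-1}}{\theta},\qquad b=\lceil1/q_0\rceil,$$
*and let $l,n$ satisfy (3). Then, against every strong adversary, $er_\pi(h)\le\epsilon$ with probability at least $1-\delta$. The least such $l$ and $n$ give*
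$$T=O\left(\left(\min\left\{\ln|H|,\ d\ln\frac1\epsilon\right\}+\ln\frac1\delta\right)\left(\frac1{\epsilon^{\kappa}}+\frac n\epsilon\right)\right).\tag{4}$$

**Proof:** We have $b\le3(uL)^{\kappa-1}$, so $bL^{-\kappa}\le3u^{\kappa-1}/L=\theta/4$. By Lemma 3.2, every $h$ with $er_\pi(h)>\epsilon$ has $h\triangle t\in\mathcal A$. Lemma 3.3 gives the error bound.

Next, $b+K=O(\epsilon^{1-\kappa})$. The bounds on $\Pi_H$ then show that (3) holds for some
$$l=O\big(\theta^{-1}(\min\{\ln|H|,d\ln(1/\epsilon)\}+\ln(1/\delta))\big).$$
Substituting in $T=l(n+b+K)$ gives (4). ■

Note that $n$ grows only logarithmically in $1/\epsilon$. As $\epsilon\to0$, the mixing parameters therefore affect only a lower order term of (4).

The same learner gives a guarantee for every chain. Let $\lambda(A)$ be the Perron eigenvalue of the restriction $P_A$ of $P$ to $A\times A$, with $\lambda(\emptyset)=0$.

**Theorem 3.2.** *For any chain satisfying (1) and any $\alpha\in(r,1)$, take $b=1$, $L=8u^{\kappa-1}/\epsilon$ and $\theta=\epsilon q_0$. Let $l,n$ be the least integers satisfying (3). Then*
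$$T=O\left(\left(\min\left\{\ln|H|,\ d\ln\frac1\epsilon\right\}+\ln\frac1\delta\right)\frac{n+\ln(1/\epsilon)}{\epsilon^{\kappa}}\right),$$
*and $\pi_\alpha(h\triangle t)<\epsilon$ with probability at least $1-\delta$. On this event:*

*(a) If $\epsilon\le\min_x\pi(x)$, then $\lambda(h\triangle t)<\alpha$.*

*(b) If the chain is reversible and $\Pr_\pi(x_2\in A\mid x_1\in A)\ge\alpha$ for every nonempty $A=h'\triangle t$ with $h'\in H$, then $er_\pi(h)<\epsilon$.*

**Proof:** Here $bL^{-\kappa}=\theta/4$ and $1/\theta=O(\epsilon^{-\kappa})$. The main claim follows as before, using the first part of Lemma 3.2.

For (a), let $f$ be a nonnegative right eigenvector of $P_A$ for $\lambda(A)$, with largest entry $1$. Then
$$\Pr\nolimits_\pi(x_1,\ldots,x_k\in A)\ge\sum_{x\in A}\pi(x)(P_A^{k-1}f)(x)\ge\lambda(A)^{k-1}\min_x\pi(x).$$
So $\lambda(A)\ge\alpha$ would imply $\pi_\alpha(A)\ge\epsilon$.

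For (b), we use the Blakley–Roy inequality [5]. It states that $\langle f,R^kf\rangle\ge\langle f,Rf\rangle^k$ for a symmetric matrix $R$ and a unit vector $f$, both with nonnegative entries. On $A$, take $R(x,x')=\sqrt{\pi(x)/\pi(x')}\,P(x,x')$ and $f(x)=\sqrt{\pi(x)/\pi(A)}$. This gives $\Pr_\pi(x_1,\ldots,x_{k+1}\in A)\ge\pi(A)\alpha^k$, so $\pi_\alpha(A)=\pi(A)$. ■

For independent instances $\lambda(A)=\pi(A)$, and part (a) recovers the attainability of every error above $r$. For dependent instances, a set of arbitrarily small probability can have $\lambda(A)>r$, and the learner can then rule it out as an error region.

On lazy chains, a larger sample also makes the computation easy.

**Theorem 3.3.** *Fix $\alpha$ and $\eta<\alpha/(1+\alpha)$. For an $\alpha$-lazy chain, error $\epsilon$ is attainable with probability $1-\delta$ by filtering the sample in one pass and finding any $h\in H$ consistent with the examples kept. The sample size is polynomial in $d$, $1/\epsilon$, $1/\delta$, $1/\psi$ and $\ln(2+|V|\beta)$.*

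**Proof:** By [8], there is $l_0=O(\epsilon^{-1}(d\ln(1/\epsilon)+\ln(1/\delta)))$ such that, with probability at least $1-\delta/4$, every $h\in H$ consistent with $l_0$ independent correct examples has error at most $\epsilon$. We may assume $l_0\ge4\ln(4/\delta)$. Put
$$k=\lceil\log_u(12l_0/\delta)\rceil,\qquad p=(\alpha(1-\eta))^k,\qquad l=\lceil2l_0/p\rceil.$$
Use $l$ blocks of length $k$, each preceded by $n\ge\psi^{-1}\ln(4l|V|\beta/\delta)$ dropped examples. Keep an example when it fills its whole block. As in Lemma 3.3, we may treat the blocks as independent and stationary at a cost of $\delta/4$.

Generate the chain with independent holding coins of mean $\alpha$. With probability at least $p$, independently of its first state, a block holds throughout and has no corruption. By the Chernoff bound there are at least $l_0$ such blocks, except with probability $e^{-l_0/4}\le\delta/4$. They supply independent correct examples, all of which are kept.

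An incorrect example is kept only if its entire block is corrupted. The probability that this ever happens is at most $l\eta^k\le3l_0u^{-k}\le\delta/4$. Adding the four failure probabilities proves the guarantee, and $1/p$ is polynomial in $l_0/\delta$. ■

For instance, parities and halfspaces on the Boolean cube are learnable in polynomial time from any rapidly mixing $1/2$-lazy chain, at every fixed malicious noise rate below $1/3$.

## 4. A matching lower bound on the number of training examples

We now show that $\kappa$ cannot be improved. The construction allows the error region to have any irreducible internal structure, and the exponent depends on that structure only through its Perron eigenvalue.

Let $B$ be a nonzero irreducible nonnegative matrix on a finite set $S$, with largest row sum $1-2\gamma<1$. Let $\alpha$ be its Perron eigenvalue, and choose $f$ with $Bf=\alpha f$ and $\min_sf(s)=1$. In this section constants depend only on $B$ and $\eta$.

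For $m\ge1$ and $0<\mu\le\gamma/|S|$, let $V=\{a\}\cup(S\times\{1,\ldots,m\})$ and
$$P(x,(s',j))=\frac\mu m+\begin{cases}B(s,s')&\text{if }x=(s,j)\text{ for some }s,\\0&\text{otherwise.}\end{cases}$$
The remaining probability goes to $a$. Since $P(x,a)\ge\gamma$ for all $x$, inequality (1) holds with $\beta=1$ and $e^{-\psi}=1-\gamma$. Also $\pi(s,j)\ge\mu/m$. We start the chain from $\pi$. The targets are indexed by $\sigma\in\{0,1\}^m$, with $t_\sigma(a)=0$ and $t_\sigma(s,j)=\sigma_j$.

Write $o=(a,0)$. We call a labelled example $z=(s,j,y)$ *rare*, and put $f(z)=f(s)$. It *agrees with* $\sigma$ if $y=\sigma_j$.

The adversary maintains positive numbers $p_i(z)$, for rare $z$, computed from $z_1,\ldots,z_{i-1}$ alone. Initially $p_1(s,j,y)=\pi(s,j)$. Put
$$W_i=\sum_zp_i(z)f(z).$$
Step $i$ is *masked* if $W_i\le r$, and *open* otherwise. After $z_i$ is shown, define
$$\tilde p_i(z)=\begin{cases}r\,p_i(z)&\text{if the step is masked and }z_i=o,\\ 1\{z=z_i\}\,W_i/(rf(z))&\text{if the step is masked and }z_i\text{ is rare},\\ 1\{z=z_i\}&\text{if the step is open},\end{cases}$$
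and
$$p_{i+1}(s',j,y)=\frac\mu m+\sum_s\tilde p_i(s,j,y)B(s,s').$$

Under target $t_\sigma$, let $\rho_i$ be the sum of $p_i(z)$ over the $z$ that agree with $\sigma$. When $c_i=1$, the adversary acts as follows.

- At an open step, it shows the true example.
- At a masked step with $x_i\ne a$, it shows $o$.
- At a masked step with $x_i=a$, it shows each rare $z$ with probability
$$\frac{p_i(z)}{1-\rho_i}\left(\frac{f(z)}{W_i}-\frac{1\{z\text{ agrees with }\sigma\}}{r}\right),\tag{5}$$
and otherwise shows $o$.

At a masked step, $\rho_i\le W_i\le r<1$ and $f\ge1$. So the numbers (5) are nonnegative, and their sum is $(1-\rho_i/r)/(1-\rho_i)\le1$. This defines an online adversary. Let $N$ be the number of open steps up to time $T$.

**Lemma 4.1.** *Under every target, given the earlier examples, a masked step shows a rare $z$ with probability $\eta p_i(z)f(z)/W_i$ and shows $o$ with probability $1-\eta$. If $\sigma$ is uniformly random, then given $z_1,\ldots,z_T$, at least $m-N$ of its coordinates are independent and uniform.*

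**Proof:** *Step 1:* We show by induction that, given $z_1,\ldots,z_{i-1}$, the true example at time $i$ equals a rare $z$ with probability $p_i(z)1\{z\text{ agrees with }\sigma\}$. This holds for $i=1$.

Assume it holds at a masked step $i$. The uncorrupted case contributes $(1-\eta)p_i(z)1\{z\text{ agrees with }\sigma\}$ to the probability of showing $z$. The corrupted case contributes $\eta(1-\rho_i)$ times (5). The total is $\eta p_i(z)f(z)/W_i$, and these totals sum to $\eta$.

Now let $z$ agree with $\sigma$. By Bayes' rule, if $o$ is shown, the true example is $z$ with probability $\eta p_i(z)/(1-\eta)=rp_i(z)$. If $z$ is shown, this probability is
$$\frac{(1-\eta)p_i(z)}{\eta p_i(z)f(z)/W_i}=\frac{W_i}{rf(z)}.$$
If another rare example is shown, it is $0$. Thus it equals $\tilde p_i(z)$, as it also does at an open step. The adversary is online, so $x_{i+1}$ is independent of $z_1,\ldots,z_i$ given $x_i$. Applying $P$ completes the induction.

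*Step 2:* By the update rule, $p_i(s,j,0)=p_i(s,j,1)$ for every $j$, except possibly the index of the latest rare example shown. Hence, for a fixed history, $\rho_i$ depends on at most one coordinate of $\sigma$.

The likelihood of $z_1,\ldots,z_T$ is a product of conditional probabilities. A masked step contributes a factor independent of $\sigma$. An open step contributes either $1-\rho_i$ or $p_i(z_i)1\{z_i\text{ agrees with }\sigma\}$, and each depends on at most one coordinate. The likelihood therefore depends on at most $N$ coordinates. ■

Put $\nu=2\mu\sum_sf(s)$. Stationarity and $Bf=\alpha f$ give $W_1=\nu/(1-\alpha)$. The update rule gives $W_{i+1}=\alpha\sum_z\tilde p_i(z)f(z)+\nu$. At a masked step, therefore,
$$W_{i+1}=\begin{cases}uW_i+\nu&\text{with probability }\eta,\\ vW_i+\nu&\text{with probability }1-\eta.\end{cases}\tag{6}$$
This is a random recursion of the kind studied by Kesten [15], and (2) is the equation for its tail exponent. We prove the estimates we need directly.

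**Lemma 4.2.** *If $\alpha>r$, there are $C,\mu_0>0$ such that, for $\mu\le\mu_0$ and all $m$, $\sigma$ and $T\ge1$,*
$$EN\le CT\mu^\kappa\qquad\text{and}\qquad\Pr(N=0)\ge2^{-1-CT\mu^\kappa}.$$

**Proof:** *Step 1:* Let $M_1,M_2,\ldots$ be independent, equal to $u$ with probability $\eta$ and to $v$ otherwise. Start from any fixed $U_1\in[0,8W_1]$, and set
$$U_i'=U_i1\{U_i\le r\},\qquad U_{i+1}=M_iU_i'+\nu.$$
Let $\kappa'=\max\{1,\kappa-1\}$. Convexity gives $\varphi(\kappa')<1$. By Minkowski's inequality,
$$\|U_{i+1}\|_{\kappa'}\le\varphi(\kappa')^{1/\kappa'}\|U_i\|_{\kappa'}+\nu,$$
so $\|U_i\|_{\kappa'}=O(\mu)$ uniformly in $i$. Since $\|M_i\|_\kappa=1$, the same inequality gives
$$E(U_{i+1}^\kappa\mid U_i)\le(U_i'+\nu)^\kappa\le(U_i')^\kappa+\kappa\nu(U_i'+\nu)^{\kappa-1}.$$
Taking expectations,
$$EU_{i+1}^\kappa\le EU_i^\kappa-r^\kappa\Pr(U_i>r)+O(\mu^\kappa).$$
Summing over $i$, we obtain a constant $C_1$ such that
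$$\sum_{i=1}^T\Pr(U_i>r)\le C_1T\mu^\kappa.\tag{7}$$

*Step 2:* Take $\mu_0$ so small that $8W_1\le r$. After an open step, $W_{i+1}=\nu\le r$ if $o$ was shown, and $W_{i+1}\ge\alpha>r$ otherwise. An open step shows $o$ with conditional probability at least $\gamma$. So each maximal stretch of open steps has conditional expected length at most $1/\gamma$.

Delete all but the first step of each stretch. By (6), the remaining sequence of $W_i$ has the law of $(U_i)$ with $U_1=W_1$. Deletion only moves steps earlier, so (7) bounds the expected number of stretches that begin by time $T$. Hence $EN\le C_1T\mu^\kappa/\gamma$.

*Step 3:* Let $T_0=\lfloor1/(4C_1\mu^\kappa)\rfloor$. Decrease $\mu_0$ so that $T_0\ge1/(8C_1\mu^\kappa)$ and $\alpha^{T_0}\le1/8$. Since $EM_i=\alpha$,
$$EU_{T_0+1}\le8\alpha^{T_0}W_1+W_1\le2W_1.$$
By Markov's inequality and (7), with probability at least $1/2$ we have both $U_{T_0+1}\le8W_1$ and $U_i\le r$ for all $i\le T_0$.

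The processes $W_i$ and $U_i$ follow the same recursion until they exceed $r$. Repeating the argument on consecutive intervals of length $T_0$ gives $\Pr(N=0)\ge2^{-\lceil T/T_0\rceil}$. The lemma follows with $C=C_1\max\{8,1/\gamma\}$. ■

**Theorem 4.1.** *Suppose $\alpha\ne r$. There are $c,\epsilon_0>0$, depending only on $B$ and $\eta$, with the following property. Let $\epsilon\le\epsilon_0$, $\delta\le1/16$ and $\mu=8\epsilon$. Call a learner successful if it has error at most $\epsilon$ with probability at least $1-\delta$ for every target $t_\sigma$, against the adversary above. The learner may know the chain and may output any Boolean function.*

*(a) If $\alpha<r$, no learner is successful, whatever the sample size.*

*(b) If $\alpha>r$, every successful learner has $T\ge c\,(m+\ln(1/\delta))\,\epsilon^{-\kappa}$.*

**Proof:** Draw $\sigma$ uniformly and fix $s_0\in S$. Condition on the learner's randomness and on a sample with $N\le m/2$. By Lemma 4.1, at least $m/2$ of the labels $t_\sigma(s_0,j)$ are independent and uniform. With probability at least $1/2$, the hypothesis gets at least half of these wrong. Its error is then at least $\mu/4=2\epsilon$. A successful learner thus has
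$$\delta\ge\tfrac12\Pr(N\le m/2).\tag{8}$$

For (a), choose $\epsilon_0$ so that $\nu\le r-\alpha$. Then $W_1\le r$. By (6), $W_i\le r$ implies $W_{i+1}\le\alpha+\nu\le r$. So $N=0$ always, contradicting (8).

For (b), inequality (8) gives $EN\ge7m/16$, and Lemma 4.2 yields $CT\mu^\kappa\ge7m/16$. The same two results give $\delta\ge2^{-2-CT\mu^\kappa}$, and hence $CT\mu^\kappa\ge\frac12\log_2(1/\delta)$. Adding the two bounds proves the claim. ■

**Corollary 4.1.** *Let $\eta<\alpha/(1+\alpha)$. There are $c,\epsilon_0>0$, depending only on $\alpha$ and $\eta$, such that the following holds for every class $H$ of VC dimension $d\ge2$, every $\epsilon\le\epsilon_0$ and every $\delta\le1/16$. For some known, stationary, reversible $\alpha$-lazy chain, learning $H$ against an online adversary requires*
$$T\ge c\,\frac{d+\ln(1/\delta)}{\epsilon^\kappa}.$$

**Proof:** Take the $1\times1$ matrix $B=(\alpha)$ and $m=d-1$, and identify $V$ with a shattered set. The chain holds with probability $\alpha$ and otherwise draws a fresh state from $\pi$, so it is reversible and $\alpha$-lazy. Apply Theorem 4.1(b). ■

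The chain in this corollary has $|V|=d$, $\beta=1$ and $\psi=\ln(1/\alpha)$, independently of $\epsilon$. The lower bound is therefore not caused by slow mixing, and it matches the exponent in (4).

The exponent is also exact for every $B$ with $\alpha>r$. Each set $A=t_\sigma\triangle t_{\sigma'}$ satisfies $P_Af\ge\alpha f$, so $\pi_\alpha(A)\ge\pi(A)/\max_sf(s)$. For fixed $m$ and $\delta$, Theorem 3.2 then gives error $\epsilon$ from $O(\epsilon^{-\kappa}\ln(1/\epsilon))$ examples.

## 5. Conclusions

We have shown that Markovian dependence can remove the error floor caused by malicious noise. For $\alpha$-persistent chains, arbitrary accuracy can be guaranteed exactly when $\eta<\alpha/(1+\alpha)$, and the optimal exponent of $1/\epsilon$ is the root $\kappa$ of (2). When $\ln|H|=O(d)$, as for conjunctions and parities, and $n\le\epsilon^{1-\kappa}$, the worst-case sample size is $\Theta((d+\ln(1/\delta))\epsilon^{-\kappa})$. For general classes our bounds differ by a factor $\ln(1/\epsilon)$ in the term involving $d$, and we have not determined whether that factor is necessary.
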